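# AN INFINITE-DIMENSIONAL BANACH SPACE IN WHICH EVERY CHEBYSHEV SET IS CONVEX

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A subset $Y$ of a normed space $X$ is called a *Chebyshev set* if every point of $X$ has exactly one nearest point in $Y$. The one-point sets and the whole space are always Chebyshev, and we call them *trivial*.

Şt. Cobzaş and I. Muntean [4] established duality relations for best approximation by $p$-convex sets and by $p$-caverns. A closed $p$-convex set is convex, so their first group of results applies to a Chebyshev set only when this set is convex. Their second group is motivated by the problem of N. V. Efimov and S. B. Stechkin [7] and V. Klee [11]: in which spaces is every Chebyshev set convex?

Every smooth finite-dimensional space has this property (see the surveys [1], [3] and, for the finite-dimensional problem, [15]). In infinite dimensions there are many counterexamples. C. B. Dunham [6] found a Chebyshev set with an isolated point in $C[0,1]$, V. Klee [12] a discrete one in a nonseparable $l^1$-space, and G. G. Johnson [10] a nonconvex one in an incomplete inner product space. E. Asplund [2] reduced the Hilbert space case to the existence of a *Klee cavern*, i.e., a Chebyshev set whose complement is nonvoid, bounded and convex. Such caverns were recently constructed in [16], where it is deduced that every infinite-dimensional Hilbert space contains a nonconvex Chebyshev set.

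It is natural to ask whether the same happens in every infinite-dimensional Banach space. To our knowledge, no exception has been found so far. The closest result is due to A. L. Garkavi [9], who exhibited a nonseparable Banach space without nontrivial Chebyshev *subspaces*. We answer the question by proving the corresponding statement for arbitrary sets.

THEOREM 1.1. *There exists a Banach space $X$ of density $\aleph_1$ whose only Chebyshev subsets are the one-point sets and $X$ itself. In particular, every Chebyshev subset of $X$ is convex. For any given separable Banach space $E$, one can take $X$ of the form $E\oplus_\infty Z$.*

The theorem needs no additional set-theoretic axiom, but the choice of the space depends on the cardinality $\mathfrak c$ of the continuum. Section 2 introduces a class of spaces in which all projections of outside points onto a Chebyshev set are isolated. Section 3 deduces that $E\oplus_\infty C_0[0,\omega_1)$ has the required property when $\mathfrak c>\aleph_1$. Section 4 constructs a space for the case $\mathfrak c=\aleph_1$. The existence of a *separable* infinite-dimensional Banach space in which all Chebyshev sets are convex is not decided here.

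Three classical facts will be used.

THEOREM 1.2 (Sierpiński [14]). *If a compact interval is partitioned into at most countably many closed sets, then only one of them is nonvoid.*

THEOREM 1.3 (Fodor [8]). *If $C$ is a closed unbounded subset of $\omega_1$ and $\beta(\lambda)<\lambda$ for all $\lambda\in C$, then the function $\beta$ is constant on an uncountable set.*

THEOREM 1.4 (Cantor–Bendixson). *A compact set of real numbers having cardinality less than $\mathfrak c$ is at most countable.*

The scalars are real. The letters $\alpha,\beta,\gamma,\lambda,\mu,\xi$ denote countable ordinals. For a fixed Chebyshev set $Y$, we write $d(x)$ for the distance from $x$ to $Y$ and $Px$ for the nearest point. The set $Y$ is closed, and so is each set $P^{-1}(y)=\{x:\|x-y\|=d(x)\}$, $y\in Y$.

**2. Projections onto Chebyshev sets in long spaces.** Let $F_\alpha$, $\alpha<\omega_1$, be Banach spaces. Denote by $W$ the Banach space of all bounded families
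$$x=(x(\alpha))_{\alpha<\omega_1},\qquad x(\alpha)\in \mathbb R\oplus_\infty F_\alpha,$$
which vanish from some index on, with the norm $\|x\|=\sup_\alpha\|x(\alpha)\|$. The real component of $x(\alpha)$ is denoted by $x[\alpha]$. For $\alpha<\beta$, let $\chi_{\alpha,\beta}$ be the family whose real components equal $1$ on $[\alpha,\beta)$, all its other components being zero. Put $e_\gamma=\chi_{\gamma,\gamma+1}$.

A closed subspace $X$ of $W$ will be called a *long space* if it contains all the families $\chi_{\alpha,\beta}$ and
$$\limsup_{\beta\uparrow\lambda}x[\beta]-\liminf_{\beta\uparrow\lambda}x[\beta]\leqslant\tfrac23\|x(\lambda)\| \tag{1}$$
for every $x\in X$ and every limit ordinal $\lambda$.

We denote by $X_\alpha$ the subspace of elements of $X$ vanishing on $[\alpha,\omega_1)$. Every countable subset of $X$ lies in some $X_\alpha$. We shall often use the equality $\|x+x'\|=\max\{\|x\|,\|x'\|\}$ for disjointly supported $x$ and $x'$.

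EXAMPLE 2.1. Take $F_0=E$ and $F_\alpha=\{0\}$ for $\alpha>0$. The elements of $W$ whose real components have a left limit at every limit ordinal form a long space. It is isometric to $E\oplus_\infty C_0[0,\omega_1)$, as one sees by restricting a continuous function to the nonlimit ordinals and enumerating these in increasing order.

THEOREM 2.2. *Let $Y$ be a Chebyshev subset of a long space $X$. Then the projection of every point of $X\setminus Y$ is an isolated point of $Y$.*

*Proof.* After a translation and a dilation, the given point is $5x$, where $\|x\|=1$ and $P(5x)=0$. Thus
$$y\in Y,\quad \|5x-y\|\leqslant5\quad\Longrightarrow\quad y=0. \tag{2}$$
Suppose that there are points $q_k\in Y$ with $0<\|q_k\|\leqslant1/k$, $k\geqslant 1$. Choose $\alpha$ such that $x$ and all $q_k$ belong to $X_\alpha$. For $\lambda>\alpha$, put
$$\tau_k=1+1/k,\qquad x_{k,\lambda}=x+\tau_k\chi_{\alpha,\lambda},\qquad y_{k,\lambda}=Px_{k,\lambda},\qquad d_{k,\lambda}=d(x_{k,\lambda}).$$
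Both $0$ and $q_k$ are at distance $\tau_k$ from $x_{k,\lambda}$, so uniqueness gives $d_{k,\lambda}<\tau_k$. Consequently,
$$y_{k,\lambda}[\beta]>0\quad\text{for }\alpha\leqslant\beta<\lambda, \tag{3}$$
$$\|y_{k,\lambda}(\beta)-x(\beta)\|\leqslant d_{k,\lambda}\ \text{ for }\beta<\alpha,\qquad \|y_{k,\lambda}(\beta)\|\leqslant2\tau_k\leqslant4\ \text{ for }\beta\geqslant\alpha. \tag{4}$$
By (4), $5\leqslant\|5x-y_{k,\lambda}\|\leqslant4+d_{k,\lambda}$, whence
$$d_{k,\lambda}\geqslant1. \tag{5}$$

We claim that for every $\gamma\geqslant\alpha$ there is a number $k(\gamma)$ such that
$$y_{k,\lambda}[\gamma]\leqslant\tfrac18\quad\text{for all }k\geqslant k(\gamma)\text{ and all }\lambda>\alpha. \tag{6}$$
Indeed, put $z=2x+\frac{17}8e_\gamma$. If $y_{k,\lambda}[\gamma]>\frac18$, then $|z[\gamma]-y_{k,\lambda}[\gamma]|\leqslant2$, and (4) yields $\|z-y_{k,\lambda}\|\leqslant2\tau_k$. If this happened for arbitrarily large $k$, we would have $\|z-Pz\|\leqslant2$. Since $\|5x-z\|=3$, relation (2) would give $Pz=0$. This is impossible, because $\|z\|>2$.

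Fix $k\geqslant8$ such that the set $\{\gamma\geqslant\alpha:k(\gamma)\leqslant k\}$ is uncountable, and omit the index $k$ from now on. The accumulation points of this set form a closed unbounded set $C\subset\omega_1$.

Let $\lambda\in C$. Since $x_\lambda(\lambda)=0$, we have $\|y_\lambda(\lambda)\|\leqslant d_\lambda\leqslant\frac98$. By (1) and (6),
$$\limsup_{\beta\uparrow\lambda}y_\lambda[\beta]\leqslant\tfrac18+\tfrac23\cdot\tfrac98<1 .$$
Together with (3), this provides $\beta(\lambda)<\lambda$ such that $|y_\lambda[\beta]|\leqslant1$ for $\beta(\lambda)\leqslant\beta<\lambda$. By Theorem 1.3, $\beta(\lambda)$ is constant on an uncountable set $D\subset C$.

Let $\lambda<\mu$ belong to $D$, so that $\beta(\mu)<\lambda$. The points $x_\lambda$ and $x_\mu$ differ only in their real components on $[\lambda,\mu)$. On this interval $x_\lambda[\beta]=0$ and, by (5), $|y_\mu[\beta]|\leqslant1\leqslant d_\mu$. Therefore
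$$d_\lambda\leqslant\|x_\lambda-y_\mu\|\leqslant d_\mu. \tag{7}$$
A nondecreasing real function on an uncountable subset of $\omega_1$ is eventually constant. Hence there is $\lambda\in D$ such that equality holds in (7) for all $\mu>\lambda$ in $D$. By uniqueness, $y_\mu=y_\lambda$ for all these $\mu$. Now (3) gives $y_\lambda[\beta]>0$ for every $\beta\geqslant\alpha$, contrary to the definition of $W$. ∎

In a general Banach space the conclusion of Theorem 2.2 does not force a Chebyshev set to be trivial. This is shown by Klee's sets ([12], see also [13]), and more simply by the following monotone curve, in the spirit of [6].

EXAMPLE 2.3. Index the coordinates of $l^\infty$ by the pairs of rational numbers $r<s$. For $t\in\mathbb R$, define $y_t\in l^\infty$ by
$$y_t(r,s)=t+\min\Big\{1,\max\Big\{0,\frac{t-r}{s-r}\Big\}\Big\}.$$
For $t<t'$, all coordinates of $y_{t'}-y_t$ are at least $t'-t$, and $\|y_{t'}-y_t\|>1$. Given $x\in l^\infty$, the function $t\mapsto\|x-y_t\|$ is lower semicontinuous and tends to infinity with $|t|$, so it attains its minimum. If it did so at two points, its value at their midpoint would be smaller. Thus $\{y_t:t\in\mathbb R\}$ is a discrete Chebyshev set.

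**3. Chebyshev sets with few isolated points.** We call $e\in X$ a *coordinate vector* if there are real functions $a$ and $b\geqslant0$ on $X$ such that
$$\|x-te\|=\max\{|a(x)-t|,\,b(x)\}\quad\text{for all }x\in X,\ t\in\mathbb R.$$
In a long space, each $e_\gamma$ is a coordinate vector.

LEMMA 3.1. *Let $Y$ be a Chebyshev subset of a normed space $X$, let $e$ be a coordinate vector, $x\in X$, $r>0$, and let $I$ be a compact interval. Then $P(x+te)$ takes only finitely many values on the set $\{t\in I:d(x+te)=r\}$. If this set is the whole of $I$, then $P(x+te)$ is constant on $I$.*

*Proof.* Let $t_1<t_2<t_3$ belong to this set, with $t_3-t_1\leqslant r$, and put $y=P(x+t_2e)$. Then $b(y-x)\leqslant r$, and the closed interval with centre $a(y-x)$ and radius $r$ contains $t_2$. This interval also contains $t_1$ or $t_3$, so $y$ equals $P(x+t_1e)$ or $P(x+t_3e)$. Hence at most two values occur on any interval of length $r$. The last assertion follows because $I$ is connected and the sets $P^{-1}(y)$ are closed. ∎

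THEOREM 3.2. *Let $Y\neq X$ be a Chebyshev subset of a long space $X$. If $Y$ has fewer than $\mathfrak c$ isolated points, then $Y$ consists of one point.*

*Proof.* By Theorem 2.2, $Y$ has an isolated point, which we may take to be $0$. Suppose that $q\in Y\setminus\{0\}$. Choose $\gamma$ with $q\in X_\gamma$, and put $e=e_\gamma$, $y_t=P(te)$ and $T=\|q\|$. Both $0$ and $q$ are at distance $T$ from $Te$, so $y_T\neq0$. If $te\in Y$ for some $t\in(0,T)$, replace $T$ by the least such $t$. We then have
$$y_0\neq y_T,\qquad te\notin Y\quad\text{for }0<t<T.$$
By Theorem 2.2, the points $y_t$, $0<t<T$, are isolated in $Y$.

Let $U$ be the open set of those $t\in(0,T)$ near which $y_t$ is constant, and let $K=[0,T]\setminus U$. Suppose that $0<t<T$ and $d(te)>b(y_t)$. If $t'$ is obtained by moving $t$ slightly towards $a(y_t)$, then
$$\|t'e-y_t\|=d(te)-|t-t'|\leqslant d(t'e),$$
and so $y_{t'}=y_t$. Thus $t$ belongs to $U$ or is an endpoint of a component of $U$.

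It follows that $d(te)=b(y_t)$ for all but countably many $t\in K$. The compact set $\{d(te):t\in K\}$ therefore has cardinality less than $\mathfrak c$, and by Theorem 1.4 it is at most countable. By Lemma 3.1, $y_t$ takes at most countably many values on $K$, and the same is clearly true on $U$. The closed sets $\{t:y_t=y\}$ now form a countable partition of $[0,T]$. Since $y_0\neq y_T$, this contradicts Theorem 1.2. ∎

COROLLARY 3.3. *Let $E$ be a separable Banach space and $X=E\oplus_\infty C_0[0,\omega_1)$. Then*

a) *every connected or separable Chebyshev subset of $X$ is trivial, and $X$ contains no Klee cavern;*

b) *if $\mathfrak c>\aleph_1$, every Chebyshev subset of $X$ is trivial.*

*Proof.* The sets considered in a) have at most countably many isolated points, and a cavern is not trivial. Since $X$ has density $\aleph_1$, every subset of $X$ has at most $\aleph_1$ isolated points. Apply Example 2.1 and Theorem 3.2. ∎

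**4. A long space under the continuum hypothesis.** In the construction below we suppose that $\mathfrak c=\aleph_1$. Counting isolated points no longer suffices, and we shall instead confine the projections of a suitable family of points to a separable subspace. For this we need a long space in which infinitely many consecutive vectors can be glued together, while all the subspaces $X_\alpha$ remain separable. To reconcile these requirements, each gluing is recorded at a later index reserved for it.

Choose pairwise disjoint uncountable sets $G_\lambda\subset(\lambda,\omega_1)$, one for each limit ordinal $\lambda$, and put $G_\alpha=\emptyset$ for the other ordinals. Let $c$ be the space of convergent sequences and let $E$ be a separable Banach space. Form the space $W$ with
$$F_0=c\oplus_\infty E,\qquad F_\alpha=c\oplus_\infty l^1(G_\alpha)\quad(\alpha>0).$$
The components of $x(\alpha)$ in $c$ and in $l^1(G_\alpha)$ are denoted by $s_\alpha(x)$ and $u_\alpha(x)$. Put
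$$H=\{h\in W:\|h\|\leqslant1,\ |h[\alpha]|\leqslant\tfrac13\text{ for all }\alpha\}.$$
Each $F_\alpha$ has cardinality $\mathfrak c$, so $H$ has cardinality at most $\aleph_1\cdot\mathfrak c^{\aleph_0}=\aleph_1$. For every limit ordinal $\lambda$ we can therefore fix a map $\xi\mapsto h_\xi$ of $G_\lambda$ onto $H$.

Let $X$ be the set of all $x\in W$ which satisfy the following two conditions for every limit ordinal $\lambda$:
$$\lim s_\xi(x)=u_\lambda(x)(\xi)\quad\text{for all }\xi\in G_\lambda, \tag{8}$$
$$\lim_{\beta\uparrow\lambda}\Big\|x(\beta)-\theta\chi_{0,\lambda}(\beta)-\sum_{\xi\in G_\lambda}u_\lambda(x)(\xi)\,h_\xi(\beta)\Big\|=0\quad\text{for some }\theta\in\mathbb R. \tag{9}$$
These conditions do not involve the component in $E$, so $X$ has the form $E\oplus_\infty Z$.

LEMMA 4.1. *The set $X$ is a long space, and every $X_\alpha$ is separable. In particular, $X$ has density $\aleph_1$.*

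*Proof.* The sum in (9) is a bounded linear function of $x$, and convergence as $\beta\uparrow\lambda$ is preserved under uniform limits. Hence (8) and (9) define a closed subspace, which plainly contains all $\chi_{\alpha,\beta}$. The real component of the sum in (9) has absolute value at most $\frac13\|u_\lambda(x)\|$, and this gives (1).

Fix $\alpha$. If $x\in X_\alpha$, then (8) shows that every $u_\beta(x)$ is supported by the countable set $G_\beta\cap[0,\alpha)$. So, for each $\beta$, the values $x(\beta)$, $x\in X_\alpha$, lie in a separable space.

We prove by induction on $\mu\leqslant\alpha$ that the restrictions of the elements of $X_\alpha$ to $[0,\mu)$ form a separable set. The successor step follows from the preceding observation. Let $\mu$ be a limit ordinal, and let $V$ be a countable dense subset of the span of $\chi_{0,\mu}$ and the $h_\xi$ with $\xi\in G_\mu\cap[0,\alpha)$. Given $\varepsilon>0$, condition (9) shows that each $x\in X_\alpha$ is within $\varepsilon$ of a member of $V$ on some interval $[\beta,\mu)$, $\beta<\mu$. There are only countably many such $\beta$, and the induction hypothesis applies to each $[0,\beta)$. This completes the induction.

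Finally, $X$ is the union of the spaces $X_\alpha$ and contains the uncountable separated set of the vectors $e_\gamma$. ∎

Denote by $A_\alpha$ the set of elements of $X\cap H$ which vanish on $[0,\alpha)$.

LEMMA 4.2. *Let $\alpha_1<\alpha_2<\cdots$ and $w_k\in A_{\alpha_k}\cap X_{\alpha_{k+1}}$. Then there exists $v\in X$ such that*
$$v-(w_1+\cdots+w_{k-1})\in A_{\alpha_k}\quad\text{for all }k\geqslant1.$$

*Proof.* Put $\lambda=\sup_k\alpha_k$. The pointwise sum of the $w_k$ belongs to $H$, so it equals $h_\xi$ for some $\xi\in G_\lambda$. It vanishes on $[\lambda,\omega_1)$. Define $v$ by changing two components of $h_\xi$: let $u_\lambda(v)$ be the unit vector of $l^1(G_\lambda)$ with index $\xi$, and let $s_\xi(v)=(1,1,\ldots)$.

Condition (8) holds for each $w_k$, hence for their pointwise sum, and the two changes preserve it. We check (9) at a limit ordinal $\mu$. If $\mu<\lambda$, then $v$ agrees on $[0,\mu]$ with a finite sum of the $w_k$. If $\mu=\lambda$, the expression in (9) vanishes for $\theta=0$. If $\mu>\lambda$, then $u_\mu(v)=0$ and $v(\beta)=0$ for all sufficiently large $\beta<\mu$. Thus $v\in X$, and the stated relations follow from its definition. ∎

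The next lemma adapts the exhaustion argument by which M. M. Day [5] excluded strictly convex equivalent norms on spaces of countably supported bounded functions.

LEMMA 4.3. *Let $Y$ be a Chebyshev subset of $X$, let $p,q\in X_{\alpha_0}$, and put $x_t=(1-t)p+tq$. Then there exist $\alpha>\alpha_0$ and $v\in A_{\alpha_0}\cap X_\alpha$ such that*
$$\max\{d(x_t+r(v+w)),r\}=\max\{d(x_t+rv),r\} \tag{10}$$
*for all $t\in[0,1]$, $r\geqslant0$ and $w\in A_\alpha$.*

*Proof.* Write $\varphi_{t,r}(v)=\max\{d(x_t+rv),r\}$, and let $Q$ be the set of rational pairs in $[0,1]\times[0,\infty)$. Say that an ordinal $\alpha>\alpha_0$ *bounds* $v$ if $X_\alpha$ contains $v$ and all the points $P(x_t+rv)$, $(t,r)\in Q$. Every sufficiently large $\alpha$ does so. Using $P(x_t+rv)$ to approximate $x_t+r(v+w)$, we obtain
$$\varphi_{t,r}(v+w)\leqslant\varphi_{t,r}(v)\quad\text{if }\alpha\text{ bounds }v,\ w\in A_\alpha,\ (t,r)\in Q. \tag{11}$$

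Let $(t_k,r_k)$ be a sequence in $Q$ in which every pair occurs infinitely often. Start with $v_0=0$. Given $v_{k-1}$, choose $\alpha_k>\alpha_{k-1}$ bounding $v_{k-1}$. Then choose $w_k\in A_{\alpha_k}$ such that $v_k=v_{k-1}+w_k$ satisfies
$$\varphi_{t_k,r_k}(v_k)\leqslant\inf\{\varphi_{t_k,r_k}(v_{k-1}+w):w\in A_{\alpha_k}\}+1/k. \tag{12}$$
Let $v$ be given by Lemma 4.2, and let $\alpha>\sup_k\alpha_k$ bound $v$.

Take $w\in A_\alpha$ and $(t,r)=(t_k,r_k)$. We have $v-v_k\in A_{\alpha_{k+1}}$ and $v+w-v_{k-1}\in A_{\alpha_k}$. Applying (11) twice and then (12), we find
$$\varphi_{t,r}(v+w)\leqslant\varphi_{t,r}(v)\leqslant\varphi_{t,r}(v_k)\leqslant\varphi_{t,r}(v+w)+1/k.$$
Since $k$ can be arbitrarily large, (10) holds on $Q$. By continuity it holds for all $t$ and $r$. ∎

THEOREM 4.4. *If $\mathfrak c=\aleph_1$, then every Chebyshev subset of the space $X$ defined by* (8) *and* (9) *is trivial.*

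*Proof.* Suppose that $Y$ is a nontrivial Chebyshev set. By Theorem 2.2, it has an isolated point $p$. On a segment from $p$ to another point of $Y$, let $q$ be the first point of $Y$ after $p$. Then $x_t=(1-t)p+tq\notin Y$ for $0<t<1$. Choose $\alpha_0$ with $p,q\in X_{\alpha_0}$, and let $v$ and $\alpha$ be given by Lemma 4.3.

For $t\in[0,1]$, let $r_t$ be the least $r\geqslant0$ such that $d(x_t+rv)\leqslant r$. This number exists and does not exceed $\|p-q\|$, because $x_t-p$ and $v$ have disjoint supports and $\|v\|\leqslant1$. Put
$$z_t=x_t+r_tv\in X_\alpha,\qquad y_t=Pz_t.$$
Then $d(z_t)=r_t$, $y_0=p$ and $y_1=q$. For $0<t<1$ we have $r_t>0$, so $y_t$ is isolated in $Y$ by Theorem 2.2. We shall prove that all the points $y_t$ lie in one separable subspace.

Let $0<t<1$ and $w\in A_\alpha$. If $0\leqslant r<r_t$, then $d(x_t+rv)>r$, and (10) gives $d(x_t+r(v+w))=d(x_t+rv)$. Letting $r\uparrow r_t$, we obtain
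$$d(z_t+r_tw)=r_t\quad\text{for all }w\in A_\alpha. \tag{13}$$

Let $\gamma\geqslant\alpha$. Let $e$ be a family for which one term of the sequence $s_\gamma(e)$ equals $1$ and everything else is zero. Then $e$ is a coordinate vector of $X$, and $\theta e\in A_\alpha$ for $|\theta|\leqslant1$. By (13) and Lemma 3.1, $y_t$ is at distance $r_t$ from both points $z_t\pm r_te$. Hence the corresponding term of $s_\gamma(y_t)$ is zero. Taking (8) into account, we conclude that
$$s_\gamma(y_t)=0,\qquad u_\gamma(y_t)=0\quad\text{for all }\gamma\geqslant\alpha. \tag{14}$$
Similarly, $\theta e_\gamma\in A_\alpha$ for $|\theta|\leqslant\frac13$, and so
$$P(z_t\pm\tfrac13r_te_\gamma)=y_t,\qquad d(z_t\pm\tfrac13r_te_\gamma)=r_t\quad\text{for all }\gamma\geqslant\alpha. \tag{15}$$

Write $y_t=g_t+f_t$, where $g_t$ is supported by $[0,\alpha)$ and $f_t$ by $[\alpha,\omega_1)$. By (14), $f_t$ has only real components. By (9), applied to $y_t$, these have a left limit at every limit ordinal. Hence $f_t\in X$ and $g_t\in X_\alpha$. Moreover,
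$$\|z_t-g_t\|\leqslant r_t,\qquad\|f_t\|\leqslant\tfrac23r_t, \tag{16}$$
the second inequality being a consequence of (15).

By Lemma 4.1, there is a countable set $S\subset(0,1)$ such that the pairs $(r_t,g_t)$, $t\in S$, are dense among all the pairs $(r_t,g_t)$, $0<t<1$. Choose $\beta\geqslant\alpha$ such that $y_t\in X_\beta$ for all $t\in S$.

Now fix any $t\in(0,1)$ and $\gamma\geqslant\beta$, and consider the two points
$$z^\pm=\tfrac13g_t+\tfrac23z_t\pm\tfrac23r_te_\gamma.$$
Take $t_n\in S$ with $(r_{t_n},g_{t_n})\to(r_t,g_t)$. Then
$$\|z^\pm-y_{t_n}\|=\max\big\{\|\tfrac13g_t+\tfrac23z_t-g_{t_n}\|,\ \|f_{t_n}\|,\ \tfrac23r_t\big\},$$
and by (16) the right-hand side tends to $\frac23r_t$. Thus $\|z^\pm-Pz^\pm\|\leqslant\frac23r_t$. On the other hand, (16) gives
$$\|z^\pm-(z_t\pm\tfrac13r_te_\gamma)\|=\tfrac13r_t.$$
So $Pz^\pm$ is within $r_t$ of $z_t\pm\frac13r_te_\gamma$, and (15) forces $Pz^\pm=y_t$. It follows that $|y_t[\gamma]\mp\frac23r_t|\leqslant\frac23r_t$ for both signs, i.e., $y_t[\gamma]=0$. Together with (14), this proves that $y_t\in X_\beta$ for all $t\in[0,1]$.

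The separable space $X_\beta$ contains at most countably many isolated points of $Y$. Hence the nonvoid sets $I_y=\{t\in[0,1]:y_t=y\}$ form a countable partition of $[0,1]$.

Each $I_y$ is closed. Indeed, let $t_n\in I_y$ tend to $t$. Passing to a subsequence, we may suppose that $r_{t_n}\to r$. Then
$$d(x_t+rv)=\|x_t+rv-y\|=r,$$
so $r\geqslant r_t$. Since $\|x_t+rv-y_t\|\leqslant(r-r_t)+r_t=r$, uniqueness gives $y_t=y$.

As $y_0\neq y_1$, we have contradicted Theorem 1.2. ∎

*Proof of Theorem 1.1.* If $\mathfrak c>\aleph_1$, apply Corollary 3.3, b). If $\mathfrak c=\aleph_1$, apply Lemma 4.1 and Theorem 4.4. ∎

REMARK 4.5. The density $\aleph_1$ is the least possible for a nonzero Banach space without nontrivial Chebyshev sets, by the following standard argument. If $X\neq\{0\}$ is separable, take a bounded operator $T:l^2\to X$ with dense range, and let $Y$ be the image of the closed unit ball. This set is convex and weakly compact, so nearest points exist. By the duality relation ([4], Theorem 2.4), all nearest points to a given $x\notin Y$ maximize on $Y$ the same nonzero functional $x^*$. Since $x^*\circ T\neq0$ has only one maximizer on the unit ball of $l^2$, the set $Y$ is a nontrivial Chebyshev set.

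REMARK 4.6. The spaces used above are neither smooth nor strictly convex, and our method does not yield examples with either property. We also do not know whether Corollary 3.3, b) remains true when $\mathfrak c=\aleph_1$.
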